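# How Many Positive Definite Matrices Does a Superlinear SQP Step Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x^*$ be a solution of a nonlinear program at which the active gradients are linearly independent, the ordinary second-order sufficient condition holds, and $p$ active constraints have zero multipliers. We ask for the least number $M$ of positive definite matrices from which the Hessian of the SQP subproblem can be selected so that the error after one full step is $o(\|x-x^*\|)$ as $x\to x^*$. We prove that $M\le 2^p$ and that the worst case is $2^{\Theta(p)}$. Exponential growth begins at two nonpositive eigenvalues of the reduced Hessian. With none, $M=1$; with one, $M=3$; with two, $M$ can be at least $(4/3)^{\lfloor p/5\rfloor}$. Exponential growth also occurs for uniformly well-conditioned problems. If some multiplier is positive, the matrices constructed here make the SQP algorithm of Qi and Yang superlinearly convergent without the strong second-order condition.

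**Key words:** SQP method, superlinear convergence, strict complementarity, convexification, copositive matrix

## 1. Introduction

This paper concerns the problem

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad g(x)\le 0,$$

with $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ of class $C^2$. At a point $x$, a line search SQP method computes its direction $d$ from

$$\min\ \tfrac12 d^THd+\nabla f(x)^Td\quad\text{s.t.}\quad g_A(x)+\nabla g_A(x)^Td\le0, \tag{1}$$

where $A$ is a working set and $H$ is positive definite.

Qi and Yang [13] globalized this iteration by combining the subproblem of Spellucci [16] with the exact penalty function of Lucidi [12]. Their rate analysis does not use strict complementarity. It assumes that the matrices $H^k$ are uniformly positive definite, that the strong second-order sufficient condition holds, and that

$$\|x+d-x^*\|=o(\|x-x^*\|) \tag{2}$$

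along the iterates. The strong condition makes the other two assumptions compatible, because a single augmented Lagrangian Hessian then satisfies both (compare [2]). When strict complementarity fails, however, the strong condition is more restrictive than the ordinary one.

Under the ordinary condition and uniqueness of the multiplier, Bonnans [1] proved superlinear convergence with the exact Hessian, whose subproblems may be nonconvex. Conditions of Dennis–Moré type for (2) are given in [1, 6], with extensions in [14, 20]. They test a given sequence of matrices but do not supply positive definite matrices that pass the test. One can also alter the treatment of the constraints near the solution [9], for instance after identifying the active set [5]. If one keeps (1) and convexifies the Hessian, as in [19], the rate is in general only linear [8].

We ask the following question. *If subproblem (1) is kept and only the ordinary second-order condition holds, how many different positive definite matrices are needed to guarantee (2) as $x\to x^*$?* We have not found this question in the literature.

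Call this number $M$, and assume that the active gradients are linearly independent. Let $p$ be the number of weakly active constraints. Let $\nu$ be the number of nonpositive eigenvalues of the reduced Hessian, and let $\chi$ be its condition number on the critical cone, as defined in Section 2. Our results are as follows.

- $M=1$ if $\nu=0$, and $M=3$ if $\nu=1$. The value $2$ never occurs.
- Always $M\le2^p$. There is also a bound depending only on $\nu$ and $\chi$.
- For every $p\ge5$ there is a quadratic program with $\nu\le2$ and $M\ge(4/3)^{\lfloor p/5\rfloor}$.
- $M$ can also grow exponentially in $p$ while $\chi$ stays fixed.
- If some multiplier is positive, the algorithm of [13], supplied with our matrices, converges Q-superlinearly for $C^2$ data under the ordinary second-order condition.

Section 2 reduces the question to a covering problem for one copositive matrix. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats the line search, and Section 6 discusses the scope of the results. Two proofs are deferred to Appendix A.

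Norms are Euclidean unless marked otherwise, and vector inequalities are componentwise. Positive definite matrices are understood to be symmetric, and we write $B\succ0$ and $\|t\|_B=(t^TBt)^{1/2}$. A symmetric matrix $S$ is *copositive* if $t^TSt\ge0$ for all $t\ge0$, and *strictly copositive* if the inequality is strict for all such $t\ne0$.

## 2. Preliminaries

Let $L(x,\lambda)=f(x)+\lambda^Tg(x)$, and let $(x^*,\lambda^*)$ be a KKT pair. Put

$$I_0=\{i:g_i(x^*)=0\},\qquad I_+=\{i:\lambda_i^*>0\},\qquad D=I_0\setminus I_+,\qquad p=|D|.$$

Write $W=\nabla^2_{xx}L(x^*,\lambda^*)$, $G_+=\nabla g_{I_+}(x^*)$ and $G_D=\nabla g_D(x^*)$. The critical cone is

$$\mathcal C=\{v: G_+^Tv=0,\ G_D^Tv\le0\}.$$

The following hypotheses are in force throughout.

ASSUMPTION B1. The vectors $\nabla g_i(x^*)$, $i\in I_0$, are linearly independent.

ASSUMPTION B2. $v^TWv>0$ for all nonzero $v\in\mathcal C$.

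The matrix $W$ is positive definite on $\mathcal C_0=\mathcal C\cap(-\mathcal C)$. Hence there is a unique $n\times p$ matrix $Y$ with $G_+^TY=0$, $G_D^TY=-I$, and $v_0^TWY=0$ for all $v_0\in\mathcal C_0$. We call $S=Y^TWY$ the *reduced Hessian*.

Every $v\in\ker G_+^T$ can be written as $v=v_0+Yt$, with $v_0\in\mathcal C_0$ and $t=-G_D^Tv$, and then

$$v^TWv=v_0^TWv_0+t^TSt. \tag{3}$$

Thus $S$ is strictly copositive. Let $\nu$ be the number of its nonpositive eigenvalues. By (3), the strong second-order condition means that $\nu=0$. For $p\ge1$ put

$$\chi=\|S\|\big/\min\{t^TSt:\ t\ge0,\ \|t\|=1\}.$$

The next proposition is a form of the Dennis–Moré condition of [1, 6]. A proof is included in Appendix A.

PROPOSITION 2.1. *Let $x^k\to x^*$, $s_k=\|x^k-x^*\|>0$, $(x^k-x^*)/s_k\to v$ and $H^k\to H\succ0$. For large $k$, subproblem (1) at $(x^k,H^k)$ has the same solution $d^k$ for all $A\supseteq I_0$, and*

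$$\frac{x^k+d^k-x^*}{s_k}\ \to\ \operatorname*{argmin}_{w\in\mathcal C}\ \left\{\tfrac12w^THw+w^T(W-H)v\right\}. \tag{4}$$

*This limit is zero if and only if $u^T(W-H)v\ge0$ for all $u\in\mathcal C$.*

DEFINITION 2.1. A *rule* assigns a matrix $H(x)\succ0$ to each $x\ne x^*$ near $x^*$, with $\|H(x)\|$ and $\|H(x)^{-1}\|$ bounded. Its *limit matrices* are the cluster values of $H(x)$ as $x\to x^*$. The rule is *superlinear* if the solution of (1), with $H=H(x)$ and $A\supseteq I_0$, satisfies (2) as $x\to x^*$. We denote by $M$ the least number of limit matrices of a superlinear rule.

For example, a rule that switches in any manner among $N$ matrix functions, each continuous at $x^*$, has at most $N$ limit matrices.

For a $p\times p$ matrix $B\succ0$ define the cone

$$K(B)=\{t\in\mathbb R^p:\ Bt\le St\}.$$

Let $M(S)$ be the least number of such cones that cover $\mathbb R^p$, with $M(S)=1$ if $p=0$. Let $M_+(S)\le M(S)$ be the least number that cover $\mathbb R^p_+$.

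PROPOSITION 2.2. *We have $M=M(S)$. Moreover, a covering of $\mathbb R^p$ by $N$ cones yields a superlinear rule taking at most $N$ values.*

*Proof.* Let a superlinear rule have the limit matrices $H_1,\dots,H_N$, and let $t\ne0$. Along some sequence $s\downarrow0$, the matrices $H(x^*+sYt)$ converge to some $H_j$. The columns of $Y$ lie in $\mathcal C$, so Proposition 2.1 gives $Y^T(W-H_j)Yt\ge0$. Hence the cones $K(Y^TH_jY)$ cover $\mathbb R^p$.

Conversely, let $K(B_1),\dots,K(B_N)$ cover $\mathbb R^p$, and put

$$H_j=W+\beta G_+G_+^T-G_D(S-B_j)G_D^T. \tag{5}$$

On $\ker G_+^T$, identity (3) gives $v^TH_jv=v_0^TWv_0+t^TB_jt$. By Finsler's lemma, all $H_j$ are therefore positive definite for large $\beta$. Define

$$H(x)=H_j,\quad\text{where $j$ is the first index with } -g_D(x)\in K(B_j). \tag{6}$$

Every sequence $x^k\to x^*$ with $x^k\ne x^*$ has a subsequence on which $j$ is constant and $(x^k-x^*)/s_k$ converges to some $v$. Since $K(B_j)$ is a closed cone, $-G_D^Tv\in K(B_j)$. For $u\in\mathcal C$ we obtain

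$$u^T(W-H_j)v=(-G_D^Tu)^T(S-B_j)(-G_D^Tv)\ge0.$$

Proposition 2.1 now shows that the rule is superlinear. □

## 3. Construction of the Matrices

The matrices come from the faces of a cone on which $S$ is positive. The minimization used below is the classical one that solves strictly copositive linear complementarity problems [3].

LEMMA 3.1. *Let $\nu\ge1$. Let $\mathcal D\supseteq\mathbb R^p_+$ be a cone defined by $r$ homogeneous linear inequalities, and suppose that $t^TSt>0$ on $\mathcal D\setminus\{0\}$. Then $M(S)\le2^r-1$.*

*Proof.* Choose $\kappa>0$ so that $S'=S-\kappa I$ is still positive on $\mathcal D\setminus\{0\}$ and is nondegenerate on the span of every face of $\mathcal D$. The second requirement excludes only finitely many values of $\kappa$.

For each face on whose span $S'$ is positive definite, take a basis matrix $X$ of that span and put

$$B=\kappa I+S'X(X^TS'X)^{-1}X^TS'\succ0. \tag{7}$$

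For the face $\{0\}$ this means $B=\kappa I$. There are at most $2^r$ faces, and $\mathcal D$ itself does not qualify because $\nu\ge1$.

Given $t\in\mathbb R^p$, let $z$ minimize $(t+z)^TS'(t+z)$ over $\mathcal D$. A minimizer exists by coercivity. Let $X$ belong to the face containing $z$ in its relative interior. Then $X^TS'X$ is positive semidefinite, hence positive definite, and $X^TS'(t+z)=0$. It follows that

$$z=-X(X^TS'X)^{-1}X^TS't,\qquad (S-B)t=S'(t+z).$$

Since $z+\mathbb R^p_+\subseteq\mathcal D$, optimality also gives $S'(t+z)\ge0$. Thus $t\in K(B)$. □

LEMMA 3.2. *If $\nu\ge1$, then $M(S)\ge3$.*

*Proof.* Suppose that $K(B_1)\cup K(B_2)=\mathbb R^p$. The matrices $N_j=S-B_j$ are nonzero, since $S$ is not positive definite.

Two closed half-spaces through the origin cover $\mathbb R^p$ only if they are opposite. Hence every nonzero row of $N_1$ is a negative multiple of every nonzero row of $N_2$. Thus $N_1=b_1a^T$ and $N_2=-b_2a^T$ for some $a\ne0$ and some nonzero $b_1,b_2\ge0$.

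By symmetry, $b_j=\beta_ja$, where $\beta_1$ and $\beta_2$ have the same sign. One of the $N_j$ is therefore positive semidefinite. Then $S=B_j+N_j\succ0$, a contradiction. □

THEOREM 3.1. *Under Assumptions B1 and B2 the following statements hold.*

(i) *If $\nu=0$, then $M=1$.*

(ii) *If $\nu=1$, then $M=3$.*

(iii) *If $\nu\ge1$, then $3\le M\le2^r-1$, where $r=\min\{p,(1+4\sqrt\chi)^\nu\}$.*

*Proof.* For (i) take $B=S$. Now let $\nu\ge1$. Lemma 3.2 gives $M\ge3$, and Lemma 3.1 with $\mathcal D=\mathbb R^p_+$ gives $M\le2^p-1$.

For the other bound, scale $S$ so that $\|S\|=1$. Let $\pi$ be the orthogonal projection onto the spectral subspace of the nonpositive eigenvalues. Put $Q=S+2\pi$, so that $Q\succ0$ and $\|Q\|\le2$. For $t\ge0$ we have $2\|\pi t\|^2\le\|t\|_Q^2-\|t\|^2/\chi$, whence

$$\sqrt2\,\|\pi t\|\le\Big(1-\frac1{4\chi}\Big)\|t\|_Q. \tag{8}$$

Let $\Theta$ be a $1/(2\sqrt\chi)$-net of the unit sphere in the range of $\pi$. The usual volume bound allows $|\Theta|\le(1+4\sqrt\chi)^\nu$, and $|\Theta|=2$ when $\nu=1$. For $\theta\in\Theta$ consider the closed convex cone

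$$\Gamma_\theta=\Big\{t:\ \sqrt2\,\theta^Tt\ge\Big(1-\frac1{8\chi}\Big)\|t\|_Q\Big\}.$$

If $t\ne0$ and $t^TSt\le0$, then $\sqrt2\|\pi t\|\ge\|t\|_Q$. In that case $t\in\Gamma_\theta$ for the point $\theta$ of the net nearest to $\pi t/\|\pi t\|$.

By (8), the compact base $\Gamma_\theta\cap\{\theta^Tt=1\}$ is disjoint from $\mathbb R^p_+$. Separation gives $u_\theta\ge0$ with $u_\theta^Tt<0$ on $\Gamma_\theta\setminus\{0\}$. The cone

$$\mathcal D=\{t:u_\theta^Tt\ge0\text{ for all }\theta\in\Theta\}$$

therefore satisfies the hypotheses of Lemma 3.1. This proves (iii), and for $\nu=1$ it gives $M\le3$. □

For $\nu=1$, the splitting into two convex problems was used in [11] to test copositivity.

For $\mathcal D=\mathbb R^p_+$, the matrices (7) are shifted partial Cholesky products, of the kind used in modified Newton methods [7]. For fixed admissible $\kappa$ and $\beta$, formulas (5) and (7) depend continuously on $(W,G_+,G_D)$. They can thus be evaluated at the current point, using a continuous multiplier estimate, and the proof of Proposition 2.2 still applies. The sets $I_+$ and $D$ can be identified near $x^*$ as in [5].

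## 4. Lower Bounds

Every strictly copositive $p\times p$ matrix $S$ is the reduced Hessian, at the origin, of the quadratic program

$$\min\ x_0+\tfrac12t^TSt\quad\text{s.t.}\quad x_0\ge0,\quad t\ge0,\quad x_0+\textstyle\sum_it_i\le1. \tag{9}$$

This problem satisfies B1 and B2 and has $\lambda^*\ne0$. By the first part of the proof of Proposition 2.2, a rule for (9) needs at least $M_+(S)$ limit matrices even if (2) is required only at feasible points.

Our building block is the Horn matrix $E$ [10]. With indices $0,\dots,4$ taken modulo 5, its entries are

$$E_{ii}=1,\qquad E_{i,i\pm1}=-1,\qquad E_{i,i\pm2}=1.$$

It is copositive, but it is not the sum of a positive semidefinite and a nonnegative matrix. Since $K(B)\supseteq\mathbb R^p_+$ means that $S-B$ is nonnegative, this classical fact gives $M_+(E+\kappa I)\ge2$ for small $\kappa>0$. We shall obtain an exponential bound without adding nonpositive eigenvalues.

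Write $E(t)=t^TEt$. The vectors $z_i=e_i+e_{i+1}$ form a basis of $\mathbb R^5$. On vectors supported in $F_a=\{a-1,a,a+1\}$ we have

$$E(t)=(t_{a-1}-t_a+t_{a+1})^2,$$

with null space $Z_a=\operatorname{span}\{z_{a-1},z_a\}$.

Define a linear map $\Pi:\mathbb R^5\to\mathbb R^2$ by

$$\Pi z_i=\Big(\cos\tfrac{2\pi(i-2)}5,\ \sin\tfrac{2\pi(i-2)}5\Big).$$

Up to a rotation and a scaling, $\Pi t$ is the first discrete Fourier coefficient of $t$. The circulant matrix $E$ has the eigenvalue $1-\sqrt5$ on the corresponding plane, and the eigenvalues $1$ and $1+\sqrt5$ on its orthogonal complement $\ker\Pi$. We can therefore fix $\rho>0$ with $E+\rho\Pi^T\Pi\succ0$.

Next take the basis

$$y_0=z_0+4z_1,\quad y_1=z_1,\quad y_2=z_2,\quad y_3=z_3,\quad y_4=4z_3+z_4.$$

Since $4\cos72^\circ+\cos144^\circ>0$, the vectors $\Pi y_0,\dots,\Pi y_4$ lie in the open right half-plane, in strictly increasing order of argument. Put

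$$\Sigma=\operatorname{cone}\{\Pi y_0,\Pi y_4\},\qquad C_a=\operatorname{cone}\{y_{a-1},y_a\}\quad(a=1,\dots,4).$$

Define a linear map $\Lambda:\mathbb R^5\to\mathbb R^2$ by $\Lambda y_i=\Pi y_0$ for even $i$ and $\Lambda y_i=\Pi y_4$ for odd $i$. Then, for $a=1,\dots,4$:

- $C_a$ spans $Z_a$, and its relative interior points are nonnegative with support $F_a$;
- $\Pi$ and $\Lambda$ both map $Z_a$ isomorphically onto $\mathbb R^2$;
- $\Pi C_a\subseteq\Sigma=\Lambda C_a$.

We now chain $\ell$ copies of $E$. The alternating map $\Lambda$ plays the role of the sawtooth function in lower bounds for deep networks [18]. For $t=(t^1,\dots,t^\ell)\in\mathbb R^{5\ell}$ define the symmetric matrix $S_0$ by

$$t^TS_0t=E(t^1)+\sum_{j=2}^\ell\eta_j\Big[E(t^j)+\rho\|\Pi t^j-\Lambda t^{j-1}\|^2\Big],\qquad \eta_j>0. \tag{10}$$

This matrix is copositive.

LEMMA 4.1. *The weights $\eta_j$ can be chosen so that $S_0$ has at most two nonpositive eigenvalues.*

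*Proof.* We make (10) positive definite on $\{\Pi t^1=0\}$, which has codimension two. The first term is positive definite on $\ker\Pi$. Suppose that the sum of the first $j-1$ terms is positive definite in $(t^1,\dots,t^{j-1})$ on this subspace. The $j$th bracket is strictly convex in $t^j$, and its minimum over $t^j$ is a quadratic form in $t^{j-1}$. Hence the sum of the first $j$ terms is positive definite there if $\eta_j$ is small enough. □

Fix such weights. For a word $\alpha\in\{1,2,3,4\}^j$ with $1\le j\le\ell$, let

$$Z_\alpha=\{(t^1,\dots,t^j):\ t^i\in Z_{\alpha_i}\text{ for all }i,\ \ \Pi t^i=\Lambda t^{i-1}\text{ for }i\ge2\}.$$

Any one block of a vector in $Z_\alpha$ can be prescribed in its plane $Z_{\alpha_i}$, and it determines the others. Thus $\dim Z_\alpha=2$.

For a word of length $\ell$, let $X_\alpha$ be the $3\ell$-dimensional coordinate subspace on which each $t^j$ is supported in $F_{\alpha_j}$. On $X_\alpha$, the form (10) is a sum of squares with null space $Z_\alpha$.

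Moreover, $Z_\alpha$ contains a vector $z_\alpha$ whose $3\ell$ coordinates in $X_\alpha$ are all positive. To find it, choose $t^\ell$ in the relative interior of $C_{\alpha_\ell}$ and solve backwards. At each stage $\Pi t^j$ is interior to $\Sigma$, so $t^{j-1}$ lies in the relative interior of $C_{\alpha_{j-1}}$.

LEMMA 4.2. *Suppose that $M_+(S_0+\kappa I)\le N$ along a sequence $\kappa\downarrow0$. Then there are subspaces $V_1,\dots,V_N$ of $\mathbb R^{5\ell}$ such that every word $\alpha$ of length $\ell$ satisfies $V_i\cap X_\alpha=Z_\alpha$ for some $i$.*

*Proof.* Let $B_1^\kappa,\dots,B_N^\kappa$ give the coverings. Fix $\alpha$, and let $F$ be the set of coordinates of $X_\alpha$. Choose $3\ell N+1$ points $y\in X_\alpha$ such that any $3\ell+1$ of them are affinely independent. Consider the test vectors

$$v=z_\alpha+\sqrt\kappa\,y.$$

For small $\kappa$ they are nonnegative, and their coordinates in $F$ are bounded away from zero. One of the $N$ cones contains $3\ell+1$ of them. After passing to a subsequence, its index $i$ and the corresponding points $y$ do not depend on $\kappa$.

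Put $R=S_0+\kappa I-B_i^\kappa$. Each of these test vectors satisfies $Rv\ge0$ and

$$v^TRv\le v^T(S_0+\kappa I)v=\kappa\,y^TS_0y+\kappa\|v\|^2=O(\kappa).$$

Hence $R_{FF}v_F=O(\kappa)$. Subtracting two such relations gives $R_{FF}(y-y')_F=O(\sqrt\kappa)$. The differences $y-y'$ span $X_\alpha$, so $R_{FF}\to0$. In other words,

$$(B_i^\kappa)_{FF}\to(S_0)_{FF}. \tag{11}$$

Repeat this argument for the finitely many words, passing to a further subsequence each time. Along the final subsequence define

$$V_i=\{t:\ \|t\|_{B_i^\kappa}\to0\}.$$

The triangle inequality shows that $V_i$ is a subspace, and (11) gives $V_i\cap X_\alpha=Z_\alpha$. □

LEMMA 4.3. *For any subspace $V\subseteq\mathbb R^{5\ell}$, at most $3^\ell$ words $\alpha$ of length $\ell$ satisfy $V\cap X_\alpha=Z_\alpha$.*

*Proof.* Let $\mathcal W$ be the set of these words, and assume that it is nonempty. Since $X_\alpha$ has codimension $2\ell$, we have $\dim V\le2\ell+2$.

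Let $V^{(j)}$ be the projection of $V$ onto the first $j$ blocks. Put $\delta_1=\dim V^{(1)}-2$, and $\delta_j=\dim V^{(j)}-\dim V^{(j-1)}$ for $j\ge2$. Then $\delta_j\ge0$ and $\sum_j\delta_j\le2\ell$.

Fix a prefix $\sigma$ of length $j-1$, and suppose that $b\ge1$ different letters $a$ follow it in words of $\mathcal W$. The sum $U$ of the corresponding planes $Z_{\sigma a}$ lies in $V^{(j)}$. Its projection onto block $j$ is the sum of $b$ different planes $Z_a$, which contains at least $b+1$ of the basis vectors $z_i$. Hence $\dim U\ge b+1$.

For $j=1$ this gives $b\le1+\delta_1$. For $j\ge2$, the projection of $U$ onto the first $j-1$ blocks is the plane $Z_\sigma$. The kernel of $V^{(j)}\to V^{(j-1)}$ therefore has dimension at least $b-1$, and again $b\le1+\delta_j$.

By the arithmetic-geometric mean inequality,

$$|\mathcal W|\le\prod_{j=1}^\ell(1+\delta_j)\le3^\ell.\qquad\square$$

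THEOREM 4.1. *For every $p\ge5$ there is a strictly copositive $p\times p$ matrix $S$ with at most two nonpositive eigenvalues and*

$$M_+(S)\ge(4/3)^{\lfloor p/5\rfloor}.$$

*Consequently, the largest value of $M$ among problems satisfying B1 and B2 with $p\ge5$ weakly active constraints lies between $(4/3)^{\lfloor p/5\rfloor}$ and $2^p-1$.*

*Proof.* Let $\ell=\lfloor p/5\rfloor$. The matrix $S_0+\kappa I$ is strictly copositive, and by Lemma 4.1 it has at most two nonpositive eigenvalues. There are $4^\ell$ words, so Lemmas 4.2 and 4.3 imply $M_+(S_0+\kappa I)\ge4^\ell/3^\ell$ for all small $\kappa>0$.

If $p>5\ell$, append an identity block. This does not lower $M_+$, since the leading principal submatrices of a covering family cover the smaller orthant. The last assertion follows from (9) and Theorem 3.1. □

By Theorem 3.1 (iii), the condition numbers of these examples must tend to infinity with $p$. If $\nu$ is allowed to grow, ill-conditioning is unnecessary. The following theorem is proved in Appendix A.

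THEOREM 4.2. *There are absolute constants $\kappa,c>0$ such that, for all large $\ell$, the block diagonal matrix $S$ with $\ell$ blocks $E+\kappa I$ satisfies $M_+(S)\ge2^{c\ell}$. Its condition number $\chi=(1+\sqrt5+\kappa)/\kappa$ does not depend on $\ell$.*

## 5. Superlinear Convergence

We return to Algorithm 3.1 of [13] and recall what is needed from it. The algorithm uses a $C^1$ multiplier function with $\lambda(x^*)=\lambda^*$, and a $C^1$ function $a(x)$ that is positive on an open set $\mathcal A$ containing the feasible set. With $b(x)=\epsilon a(x)$, its merit function is

$$Z(x)=f(x)+\lambda(x)^Tc(x)+\frac{\|c(x)\|^2}{b(x)},\qquad c_i=\max\{g_i,-b\lambda_i/2\}.$$

For the unit trial step, the directional derivative of $Z$ is replaced by

$$DZ=\nabla_xL(x,\lambda(x))^Td+\frac1{b}\sum_ir_i\nabla g_i(x)^Td+[\lambda(x+d)-\lambda(x)]^Tc,$$

where $r_i=2c_i+3\|c\|^2\max\{g_i,0\}^2/a$. The parameter $\epsilon$ is reduced unless

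$$DZ\le-\tfrac12\max\{d^THd,\|c\|^2\}. \tag{12}$$

The unit step is accepted if $x+d\in\mathcal A$ and $Z(x+d)\le Z(x)+\mu DZ$, where $0<\mu<1/2$. The working set is $\{i:g_i(x)\ge-\delta\}$, where $\delta$ is the largest of the numbers $b|\lambda_i|/2$ with $g_i+b\lambda_i/2\ge0$.

Assumptions A1–A4 of [13] require boundedness of $\mathcal A$, linear independence of the active gradients at feasible points, and the Mangasarian–Fromovitz condition at infeasible points of the closure of $\mathcal A$. They also require uniform upper and positive lower bounds for the eigenvalues of $H^k$ and for the elastic weights.

Under these assumptions, [13, Propositions 4.2, 4.4, 4.5 and Theorem 4.1] give the following for an infinite run. The parameter $\epsilon$ is eventually constant, $d^k$ eventually solves (1), $d^k\to0$, and every accumulation point is a KKT point.

THEOREM 5.1. *Let A1–A4 of [13] hold. Suppose that Algorithm 3.1 of [13] generates an infinite sequence with an accumulation point $x^*$ at which B2 holds and $\lambda^*\ne0$. Then $x^k\to x^*$. If $H^k=H(x^k)$ for large $k$, where $H$ is a superlinear rule such as (6), then the unit step is eventually accepted and the convergence is Q-superlinear.*

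*Proof.* The point $x^*$ is an isolated KKT point. Otherwise, apply Proposition 2.1 to a sequence of other KKT points converging to $x^*$, with $H^k=I$. Their steps vanish, so the minimizer in (4) is the unit vector $v$ itself. This gives $v\in\mathcal C$ and $v^TWv=0$, contrary to B2.

The iterates are bounded and their successive differences tend to zero, so their set of accumulation points is connected. Hence $x^k\to x^*$. Also $x^k\ne x^*$, since the algorithm stops at a KKT point. Because $\lambda^*\ne0$, the thresholds $\delta^k$ are eventually bounded away from zero. The working sets therefore eventually contain $I_0$, and (2) holds.

The remaining argument follows the pattern of [4], with a direct expansion in place of semismoothness. Drop the index $k$ and put $v=x-x^*$ and $\Delta=\lambda(x)-\lambda^*$. Both $\Delta$ and $c$ are $O(\|v\|)$. Near $x^*$ we have $c_i=g_i$ for $i\in I_+$, so

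$$Z(x)-f(x^*)=\tfrac12v^TWv+\Delta^Tc+\|c\|^2/b+o(\|v\|^2). \tag{13}$$

Applying (13) at $x+d$ and using (2), we get $Z(x+d)-f(x^*)=o(\|v\|^2)$. Since $d=-v+o(\|v\|)$, we also have

$$DZ=-v^TWv-\sum_i\Big(\Delta_i+\frac{2c_i}b\Big)\nabla g_i(x^*)^Tv-\Delta^Tc+o(\|v\|^2).$$

For each $i$, one of two cases occurs. Either $i\in I_0$ and $c_i=g_i(x)=\nabla g_i(x^*)^Tv+o(\|v\|)$, or $\lambda_i^*=0$ and $\Delta_i+2c_i/b=0$. In both cases we may replace $\nabla g_i(x^*)^Tv$ by $c_i$ in the sum. Comparison with (13) gives

$$DZ=-2[Z(x)-f(x^*)]+o(\|v\|^2),$$

and therefore

$$Z(x+d)-Z(x)-\mu DZ=(\tfrac12-\mu)DZ+o(\|v\|^2).$$

Once $\epsilon$ is constant, (12) holds. By uniform positive definiteness, the right-hand side is then negative for large $k$. The unit step is accepted, and (2) gives the rate. □

Neither the strong second-order condition nor the $SC^1$ assumption on the derivatives made in [13] is used here.

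## 6. Conclusion

Under linear independence and the ordinary second-order sufficient condition, finitely many positive definite matrices always suffice for a superlinear SQP step. With $p$ weakly active constraints, the worst-case number is $2^{\Theta(p)}$. It is bounded independently of $p$ if $\nu\le1$, or if both $\nu$ and $\chi$ are bounded. It can grow exponentially with $\nu=2$, and also with $\chi$ fixed.

The lower bounds concern estimate (2) for all points near the solution. They do not exclude superlinear convergence of individual trajectories, or multistep superlinear convergence, with fewer matrices. They count matrices and are not bounds on running time. We have not determined the base of the worst-case growth, for which our bounds are $(4/3)^{1/5}$ and $2$.

## Appendix A

*Proof of Proposition 2.1.* We drop the index $k$ from $x$, $d$ and $s$. Consider first the auxiliary version of (1) in which the constraints in $I_+$ are equalities, those in $D$ are inequalities, and all others are omitted.

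Complete the rows $\nabla g_i(x)^T$, $i\in I_0$, by a constant block $R$ to a square matrix $J(x)$ with $J(x^*)$ nonsingular. Substitute $d=s(Tw-\tilde v)$, where

$$T=J(x)^{-1}J(x^*)\to I,\qquad \tilde v=\frac1sJ(x)^{-1}\begin{pmatrix}g_{I_0}(x)\\R(x-x^*)\end{pmatrix}\to v.$$

For $i\in I_0$ we have $g_i(x)+\nabla g_i(x)^Td=s\nabla g_i(x^*)^Tw$. The auxiliary constraints thus become $w\in\mathcal C$.

On this set, $\nabla f(x)^Td$ and $\nabla_xL(x,\lambda^*)^Td$ differ by a constant. Up to a constant and the factor $s^2$, the objective is therefore

$$\tfrac12(Tw-\tilde v)^TH^k(Tw-\tilde v)+s^{-1}\nabla_xL(x,\lambda^*)^T(Tw-\tilde v).$$

Since $s^{-1}\nabla_xL(x,\lambda^*)\to Wv$, its quadratic and linear coefficients converge to those in (4). By uniform strong convexity, the minimizers converge as well.

In particular $d\to0$. By B1, the auxiliary multipliers converge to $\lambda^*_{I_0}$, so they are eventually positive on $I_+$. The omitted linearized constraints eventually hold strictly. Hence $d$ solves (1) for every $A\supseteq I_0$, and (4) follows. The final assertion is the optimality condition for $w=0$. □

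*Proof of Theorem 4.2.* We use two standard facts.

(a) Let $v^1,\dots,v^\ell$ be independent random vectors of norm at most 3. Let $\varphi$ be a convex 1-Lipschitz function of $v=(v^1,\dots,v^\ell)$, with median $\bar\varphi$. Talagrand's convex distance inequality [17] gives

$$\Pr(|\varphi-\bar\varphi|\ge u)\le4e^{-u^2/144}.$$

(b) With the convention $\operatorname{sgn}0=1$, the vectors of a $q$-dimensional subspace of $\mathbb R^\ell$ have at most $\sum_{i\le q}\binom\ell i$ sign patterns. This follows from Sauer's lemma [15], since the patterns have VC dimension at most $q$.

Let $\eta\in(0,1/2]$ be a small absolute constant, and put $\kappa=\eta^2$ and $h_a=e_a-e_{a+1}$. Define a random vector $v\ge0$ with blocks

$$v^j=\tau_jz_{a_j}+\eta s_jh_{a_j},$$

where $a_j\in\{0,\dots,4\}$, $\tau_j\in\{1,2\}$ and $s_j\in\{-1,1\}$ are independent and uniform.

The nonzero entries of $v$ are at least $1/2$. Also $\|v^j\|\le3$ and $E(v^j)=4\eta^2$, so $v^TSv\le13\eta^2\ell$. The ten points $z_a,2z_a$ affinely span $\mathbb R^5$. Hence the covariance of $v^j$ is at least $\gamma I$, with $\gamma>0$ independent of $\eta$.

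Fix $B\succ0$. It suffices to bound $\Pr(v\in K(B))$ by an exponentially small quantity independent of $B$. On this event the vector $\xi=(S-B)v$ is nonnegative, and

$$v^TBv+\xi^Tv\le13\eta^2\ell. \tag{14}$$

Let $U$ be the span of the eigenvectors of $B$ with eigenvalues greater than $\eta$.

*Case 1. $\dim U\ge\ell/4$.* Let $\varphi(v)$ be the norm of the orthogonal projection of $v$ onto $U$. Then $\mathbb E\varphi^2\ge\gamma\ell/4$. Integrating (a) gives $\mathbb E(\varphi-\bar\varphi)^2\le576$, so $\bar\varphi\ge\sqrt{\gamma\ell}/2-24$.

On the other hand, (14) implies $\varphi^2\le13\eta\ell$. If $13\eta\le\gamma/16$, then for large $\ell$ the event forces $\bar\varphi-\varphi\ge\sqrt{\gamma\ell}/8$. By (a), its probability is at most $4e^{-\gamma\ell/9216}$.

*Case 2. $\dim U<\ell/4$.* Condition on all $a_j$ and $\tau_j$, and define $R:\mathbb R^{5\ell}\to\mathbb R^\ell$ by $(Rw)_j=h_{a_j}^Tw^j$. Then

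$$RSv=(4+2\eta^2)\eta s,\qquad s=(s_1,\dots,s_\ell).$$

Write $Bv=u+w$ with $u\in U$ and $w\perp U$. By (14), $\|w\|^2\le\eta\,v^TBv\le13\eta^3\ell$. Consequently

$$\|Rw\|_1\le\sqrt{26}\,\eta^{3/2}\ell,\qquad \|R\xi\|_1\le2\xi^Tv\le26\eta^2\ell.$$

Since $Sv=u+w+\xi$, the distance in $\|\cdot\|_1$ from $s$ to the subspace $RU$ is at most $(26\eta+\sqrt{26\eta})\ell/4$. For small $\eta$ this is at most $\ell/100$. Thus $s$ differs in at most $\ell/100$ positions from the sign pattern of a vector in $RU$. By (b) and the entropy bound for binomial sums, the number of such $s$ is at most

$$\sum_{i\le\ell/4}\binom\ell i\ \sum_{i\le\ell/100}\binom\ell i\ \le\ 2^{0.812\ell}\,2^{0.081\ell}.$$

The probability of the event is therefore at most $2^{-\ell/10}$.

In both cases $\Pr(v\in K(B))\le2^{-c\ell}$ for an absolute $c>0$ and all large $\ell$. Hence a covering of the orthant needs at least $2^{c\ell}$ cones. The value of $\chi$ follows from $\|E\|=1+\sqrt5$, the copositivity of $E$, and $E(z_a)=0$. □
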